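# A Comparison Proof of Convergence for Adaptive TTL-Based Caching

Claude

*Autonomous unpublished manuscript*

**Abstract**—The d-TTL and f-TTL algorithms of Basu, Sundarrajan, Ghaderi, Shakkottai and Sitaraman tune cache timers online to meet a hit rate target and, for f-TTL, a size target. We give a short, self-contained proof of their almost sure convergence theorem for feasible hit rate targets in $(0,1)$. The request model is theirs: i.i.d. inter-arrival times with a density, Markov labels, and $O(\sqrt n)$ bursty requests for rare objects among the first $n$. Hits and occupied space both increase with the timers, so the adaptive cache can be compared with fixed caches on the same requests. After one uniform law of large numbers, the argument is deterministic and uses no stochastic approximation theorem. One clause of the printed theorem needs a correction. When the size target is exceeded, the latent filtering parameter tends to zero, as the original appendix states, but the shallow TTL need not. We prove this by an example.

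**Index Terms**—TTL caches, adaptive caching, monotone comparison.

## I. Introduction

A server in a content delivery network must answer a good share of requests from its cache without using too much space. In a time-to-live (TTL) cache, timers govern this trade-off, and the right timers depend on traffic statistics that the operator does not know. Basu et al. [1] introduced two algorithms that learn them. Their main result [1, Theorem 1] is that the timers converge and the target hit rate is reached, even when requests are correlated and partly non-stationary.

**Difficulty of the existing analysis.** The only proof known to us is the one in [1]. It models the timers as a Harris chain and proves uniform ergodicity by a small-set argument. It then computes stationary averages by renewal theory and constructs an equilibrium curve with a global implicit function theorem. Finally, it verifies eleven conditions for a two-timescale convergence theorem adapted from three sources. We replace this machinery by an order property of the cache.

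### A. Main Contributions

1) **A pathwise proof.** We prove one inequality, Lemma 4, that bounds the motion of each parameter while the other stays on one side of a level. Convergence of d-TTL follows in a paragraph. The remaining steps for f-TTL use the same inequality.

2) **Degenerate cases.** The proof in [1] relies on a strictly increasing hit rate curve and ends with convergence to a connected set of equilibria [1, Proposition 1 and Theorem 4]. The model allows flat curves: if inter-arrival times lie in $[1,1.1]$, no gap between requests lies in $(1.1,2)$. Our argument gives convergence to a single TTL pair, including for flat curves and arcs of equilibria.

3) **A correction.** We prove the second alternative of the f-TTL statement in the form reached in [1, Claim 2]. We show that the different form printed in [1, Theorem 1] is false.

### B. Notations

Inequalities between vectors are componentwise, $x^+=\max(x,0)$, and $\Pi$ is the projection onto $[0,1]$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the sample path but not on time indices.

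Besides the Borel–Cantelli lemma and the strong law of large numbers, we use three textbook facts.

- *Hoeffding's inequality.* A sum of at most $j$ independent indicators differs from its mean by more than $d$ with probability at most $2e^{-2d^2/j}$.
- *Law of the iterated logarithm (weak form).* A sum of $j$ centered i.i.d. variables of finite variance is almost surely (a.s.) $O(j^\nu)$ for each $\nu>1/2$.
- *Lebesgue's theorem.* A monotone function on an interval has a finite derivative almost everywhere.

## II. System Model and Definitions

### A. Content Request Model

There are $T$ content types, $K$ *recurring* objects in total, and countably many *rare* objects. Sizes are positive, and rare objects of one type share a common size. Request $l$ arrives at time $A(l)$ and asks for an object of size $w(l)$.

**Assumption 1** (parameter $R$).

1. The inter-arrival times are i.i.d., with a density and a finite mean.
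2. Independently of them, $Z(l)$ is an irreducible Markov chain on $K+T$ states, with a self-loop at every state and stationary law $\pi$. There is one state for each recurring object and one rare state for each type. Request $l$ is for the recurring object $Z(l)$, or for some rare object of the type that $Z(l)$ indicates.
3. Call a request *bursty* if it is for a rare object that was requested less than $R$ time units earlier. The number $B(n)$ of bursty requests among the first $n$ satisfies
$$B(n)=O(\sqrt n)\quad\text{a.s.}\tag{1}$$

This is implied by Assumption 1.1 of [1], whose labeling rule enforces (1). The choice of rare objects is otherwise arbitrary. We do not need the density to have connected support.

### B. Hit Rate and Normalized Size

Let $Y(l)=1$ if request $l$ finds its object in the cache, and $Y(l)=0$ otherwise. Put $\hat w(l)=1$ for the object hit rate and $\hat w(l)=w(l)$ for the byte hit rate. Let $M_t(u)$ be the space occupied by type $t$ at time $u$. The *average hit rate* and *average normalized size* of type $t$ up to time $\tau$ are
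$$\frac{\sum \hat w(l)Y(l)}{\sum \hat w(l)}\qquad\text{and}\qquad\frac{\int_0^\tau M_t(u)\,du}{\sum w(l)},$$
where the sums run over requests of type $t$ with $A(l)\le\tau$.

## III. Adaptive TTL-Based Algorithms

The algorithms of [1] treat each type separately. We therefore fix a type, drop its subscript, and set $w(l)=\hat w(l)=0$ for requests of other types. The type has targets $h^*,s^*$ and a TTL bound $L$.

### A. Filtering TTL (f-TTL) Algorithm

*1) Structure.* Just before request $l$, the algorithm holds a deep TTL $a_l$ and a shallow TTL $b_l\le a_l$, written $\theta(l)$ and $\theta^s(l)$ in [1]. The cache starts empty. A request is a *hit* if its object is stored, a *virtual hit* if only the object's label is remembered, and a *miss* otherwise.

After request $l$, the label is remembered for time $a_{l+1}$. The object is stored for time $b_{l+1}$ after a miss and for time $a_{l+1}$ otherwise. These timers replace the object's earlier ones.

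*2) Adaptation.* The size estimate $s(l)$ is $b_l$ on a miss and $a_l$ on a virtual hit. On a hit it is $a_l$ minus the object's remaining storage time. Two latent parameters, written $\vartheta$ and $\vartheta^s$ in [1], start at $x_1=y_1=0$ and evolve by
$$\begin{aligned}x_{l+1}&=\Pi\big(x_l+\eta_l\,\hat w(l)(h^*-Y(l))\big),&\eta_l&=\eta_0l^{-\alpha},\\ y_{l+1}&=\Pi\big(y_l+\gamma_l\,w(l)(s^*-s(l))\big),&\gamma_l&=\eta_0l^{-1},\end{aligned}\tag{2}$$
where $\eta_0>0$ and $1/2<\alpha<1$. They determine the TTLs through
$$(a_l,b_l)=\Theta(x_l,y_l),\qquad \Theta(x,y)=\big(Lx,\;Lx\,\Gamma(x,y)\big).\tag{3}$$

The threshold function $\Gamma:[0,1]^2\to[0,1]$ is twice differentiable and nondecreasing in each variable. For a parameter $0<\epsilon<1/2$, it equals $y$ when $x\le1-3\epsilon/2$ and equals $1$ when $x\ge1-\epsilon/2$. Hence $\Theta$ is Lipschitz and nondecreasing, and $\Gamma(1,y)=\Gamma(x,1)=1$.

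### B. Dynamic TTL (d-TTL) Algorithm

This is the case $\Gamma\equiv1$. Every requested object is stored for time $a_{l+1}$, and neither $y_l$ nor $s^*$ affects the cache.

## IV. Analysis of Adaptive TTL-Based Algorithms

**Definition 1.** A hit rate vector $\mathbf h^*$ is *typical* if all its entries lie in $(0,1)$. It is *$\mathbf L$-feasible* if some fixed TTLs $\mathbf 0\le\boldsymbol\theta^s\le\boldsymbol\theta\le\mathbf L$ a.s. give limiting hit rate $\mathbf h^*$.

### A. Main Results

**Theorem 1.** *Let Assumption 1 hold with $R=\|\mathbf L\|_\infty$, and let $\mathbf h^*$ be typical and $\mathbf L$-feasible. Almost surely, the following holds for every type.*

***d-TTL:*** *The TTL converges to a value $\theta^*$, and the average hit rate converges to $h^*$.*

***f-TTL:*** *For any size target $s^*$, the TTL pair converges to a pair $(\theta^*,\theta^{s*})$. The average hit rate converges to $h^*$, and the average normalized size converges to a value $\hat s$. One of three alternatives holds:*

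1. *$\hat s=s^*$.*
2. *$\hat s>s^*$ and $y_l\to0$. Thus $\theta^{s*}=\theta^*\,\Gamma(\theta^*/L,0)$, which is $0$ whenever $\theta^*\le(1-3\epsilon/2)L$.*
3. *$\hat s<s^*$ and $y_l\to1$. Thus $\theta^{s*}=\theta^*$.*

The limits may be random. The proof shows that the d-TTL limit is a fixed TTL with hit rate $h^*$, so it is deterministic when only one such TTL exists.

For f-TTL, [1] assumes that the pair $(\mathbf h^*,\mathbf s^*)$ is attained by fixed TTLs bounded by $(1-2\epsilon)\mathbf L$. This implies our feasibility hypothesis and forces $\epsilon<1/2$.

Alternative 2 agrees with [1, Claim 2]. In [1, Theorem 1] it is printed with the unconditional conclusion $\theta^{s*}=0$. That version is false.

**Proposition 1.** *There is an instance satisfying all hypotheses of [1, Theorem 1] in which, with positive probability, $\hat s>s^*$ and $\theta^{s*}>0$.*

*Remark 1.* Remark 3 of [1] considers replacing the labeling rule by a weaker rarity condition. Appendix C shows what our method gives in that setting. It is not needed for Theorem 1.

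### B. Proof Sketch of Main Results

The *static analysis* shows that all fixed caches attain their mean hit rate and size with a uniform error bound. While the adaptive TTLs exceed a fixed pair, the adaptive cache gets at least as many hits and uses at least as much space as that fixed cache, up to a small error.

In the *dynamic analysis*, let $F$ and $G$ be the mean drifts of $x$ and $y$. Both are nonincreasing in both variables. If $x$ oscillates forever, the path repeatedly enters the quadrant $\{x>p,\ y<q\}$ at each zero $(p,q)$ of $F$ in the range of oscillation. If $G(p,q)<0$, the path is essentially trapped there, and $G(p,q)>0$ is symmetric. Otherwise $F$ and $G$ vanish on a common curve, and the path is trapped by quadrants whose corners slide a short distance along it. So $x$ converges, and the rest is one-dimensional.

Appendix A contains the full proof. Appendix B proves Proposition 1.

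## V. Related Work

**Adaptive TTL caches.** The model, algorithms and theorem are due to [1]. So are three observations that we rederive: d-TTL is a special case of f-TTL, a fixed cache is described by two consecutive request gaps, and the size estimate telescopes. Carra, Neglia and Michiardi [2] adapt a TTL to minimize cost, with an analysis based on a general stochastic approximation theorem.

**Stochastic approximation.** Excluding repeated crossings of an interval is a classical technique for scalar recursions; see the survey [3]. The d-TTL update resembles the quantile tracker of [4], which has both pathwise and almost sure guarantees. A recent analysis of projected two-timescale recursions with Markov noise [5] assumes a contractive fast map and a Lyapunov condition for the slow one. We use neither.

**Monotone systems.** Trapping quadrants are a standard idea for competitive and cooperative differential equations; see Hirsch [6]. Benaïm [7] and Benaïm and Faure [8] study stochastic approximation for smooth irreducible cooperative fields on a single timescale. Here the comparison is made directly on the cache, and the mean field need not be smooth.

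## VI. Conclusions

Under Assumption 1 and for typical feasible hit rates, the convergence of d-TTL and f-TTL follows from monotonicity and a uniform law of large numbers. The same comparison shows that the threshold function can keep the shallow TTL positive after its latent parameter has reached zero.

## Appendix A. Proof of Main Results

Fix a type and an exponent $\nu\in(1/2,\alpha)$. TTL pairs $(a,b)$ range over $0\le b\le a\le L$.

### A.1 Caching Process

Suppose $l''<l'<l$ are consecutive requests for one recurring object. Put $U(l)=A(l)-A(l')$ and $V(l)=A(l')-A(l'')$. For all other requests, put $U(l)=V(l)=\infty$.

Let $\psi(l)$ be the storage time assigned at request $l$. The rules of Section III give
$$\psi(l')=\begin{cases}a_{l'+1}&\text{if }V(l)<a_{l''+1},\\ b_{l'+1}&\text{otherwise.}\end{cases}\tag{4}$$
One update moves the TTLs by $O(\eta_l)$. So for every request of our type, $s(l)$ equals $\psi(l)$ minus the remaining storage time, up to $O(\eta_l)$. For $l''<l'<l$ as above, the remaining time is $(\psi(l')-U(l))^+$. Hence
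$$\begin{aligned}Y(l)&=\mathbf 1\{U(l)<\psi(l')\},\\ s(l)&=\min\{U(l),\psi(l')\}+\psi(l)-\psi(l')+O(\eta_l).\end{aligned}\tag{5}$$

### A.2 Static Analysis

With fixed TTLs, (4) becomes $\psi(l')=\psi_{a,b}(V(l))$, where $\psi_{a,b}(v)$ is $a$ for $v<a$ and $b$ otherwise.

By the strong Markov property, the gaps between requests for a recurring object $z$ are i.i.d. They have no atoms, since inter-arrival times have a density. Let $U_z,V_z$ be two independent gaps, and set $U_z=V_z=\infty$ for the rare state. Summing over the states of our type, define $\hat W=\sum\pi_z\hat w_z$, $W=\sum\pi_zw_z$ and
$$\begin{aligned}H(a,b)&=\hat W^{-1}\sum\pi_z\hat w_z\,\mathbb P\big(U_z<\psi_{a,b}(V_z)\big),\\ S(a,b)&=W^{-1}\sum\pi_zw_z\,\mathbb E\min\{U_z,\psi_{a,b}(V_z)\}.\end{aligned}\tag{6}$$

**Lemma 1.** *$H$ and $S$ are continuous and nondecreasing, $H(0,0)=0$, and $S$ is Lipschitz in $b$. There is $\kappa>0$ such that, for $(a,b)\le(a',b')$,*
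$$S(a',b')-S(a,b)\ge\kappa\big[H(a,a)(a'-a)+b'-b\big].\tag{7}$$

*Proof.* The function $\psi_{a,b}(v)$ is nondecreasing in $(a,b)$, $1$-Lipschitz in $b$, and continuous except at $a=v$. Also $\psi_{0,0}=0$. This gives the first sentence.

The minimum in (6) increases by $a'-a$ on $\{U_z>L,\ V_z<a\}$, and by $b'-b$ on the disjoint event $\{U_z>L,\ V_z>L\}$. We have $\mathbb P(U_z>L)>0$, because the chain can leave $z$ and loop elsewhere for arbitrarily long. Since $H(a,a)\le\max_z\mathbb P(V_z<a)$, (7) follows. ∎

**Lemma 2.** *Almost surely, $\sum_{l<n}\hat w(l)=n\hat W+O(n^\nu)$ and $\sum_{l<n}w(l)=nW+O(n^\nu)$. Moreover, uniformly in $(a,b)$,*
$$\begin{aligned}\sum_{l<n}\hat w(l)\,\mathbf 1\{U(l)<\psi_{a,b}(V(l))\}&=n\hat WH(a,b)+O(n^\nu),\\ \sum_{l<n}w(l)\min\{U(l),\psi_{a,b}(V(l))\}&=nWS(a,b)+O(n^\nu).\end{aligned}$$

*Proof.* The return times of $Z$ to a state $z$ are i.i.d., with mean $1/\pi_z$ and finite variance. The $j$-th visit thus has index $j/\pi_z+O(j^\nu)$, so there are $\pi_zn+O(n^\nu)$ visits before $n$. This proves the first two estimates and accounts for the rare state in the other two.

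Let $g_1,g_2,\dots$ be the gaps of a recurring object, with distribution function $\Phi$. We claim that a.s., uniformly in $u,v\in[0,\infty]$,
$$\sum_{i\le j}\mathbf 1\{g_{i+1}<u,\ g_i<v\}=j\,\Phi(u)\Phi(v)+O(j^\nu).\tag{8}$$
The terms with even $i$ are independent, as are those with odd $i$. For fixed $u,v$, the error therefore exceeds $2j^\nu$ with probability at most $4\exp(-2j^{2\nu-1})$.

As in the Glivenko–Cantelli theorem, choose a grid $0=u_0<\dots<u_j=\infty$ with $\Phi(u_i)=i/j$. A union bound and Borel–Cantelli give (8) at all $(j+1)^2$ grid pairs. The sum in (8) is monotone in $(u,v)$, and $j\Phi(u)\Phi(v)$ varies by at most $2$ on a grid cell. This proves (8).

Finally,
$$\begin{aligned}\mathbf 1\{U<\psi_{a,b}(V)\}&=\mathbf 1\{U<b\}+\mathbf 1\{b\le U<a,\ V<a\},\\ \min\{U,\psi_{a,b}(V)\}&=\int_0^b\mathbf 1\{U\ge r\}\,dr+\int_b^a\mathbf 1\{U\ge r,\ V<a\}\,dr.\end{aligned}$$
Each indicator on the right is of the form in (8), or is a difference of two such. Summing over the finitely many recurring objects completes the proof. ∎

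From now on, fix a request sequence for which (1), Lemma 2 and the strong law for $A(n)$ hold. The rest of the proof is deterministic.

**Lemma 3** (comparison). *There is $C$ such that, for all $(a,b)$ and $m\le n$, if $(a_l,b_l)\ge(a,b)$ for $m\le l<n$, then*
$$\begin{aligned}\sum_{m\le l<n}\hat w(l)Y(l)&\ge(n-m)\hat WH(a,b)-Cn^\nu,\\ \sum_{m\le l<n}w(l)s(l)&\ge(n-m)WS(a,b)-Cn^\nu.\end{aligned}$$
*If instead $(a_l,b_l)\le(a,b)$ for these $l$, the reverse inequalities hold with $+Cn^\nu$.*

*Proof.* All but at most $2K$ of the recurring requests in $[m,n)$ have $l''\ge m$. For these we use (4).

- Under the first hypothesis, $\psi(l')\ge b$ always, and $\psi(l')\ge a$ when $V(l)<a$. So $\psi(l')\ge\psi_{a,b}(V(l))$.
- Under the second, $\psi(l')\le a$ always, and $\psi(l')\le b$ when $V(l)\ge a$. So $\psi(l')\le\psi_{a,b}(V(l))$.

Insert this into the indicator and the minimum in (5). The differences $\psi(l)-\psi(l')$ telescope to $O(1)$ for each object, and the terms $O(\eta_l)$ sum to $O(n^{1-\alpha})$.

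A rare request that is not bursty is a miss, so $Y(l)=0$ and $s(l)=b_l$. Its counterparts in Lemma 2 are $0$ and $b$. Bursty requests contribute $O(\sqrt n)$. Now apply Lemma 2 at $m$ and at $n$. ∎

**Corollary 1.** *If $(a_l,b_l)\to(a,b)$, the average hit rate tends to $H(a,b)$ and the average normalized size tends to $S(a,b)$. The same holds for a cache with fixed TTLs $(a,b)$.*

*Proof.* Lemma 3 also holds for fixed TTLs, with the same proof. Apply it to $(a\pm\delta,b\pm\delta)$, truncated to $[0,L]$, and let $\delta\to0$. This gives the hit rate, and $\sum_{l<n}w(l)s(l)=nWS(a,b)+o(n)$.

Let $\Psi(\tau)$ be the sum, over stored objects of our type, of size times remaining storage time. It decreases at rate $M(\tau)$ and jumps by $w(l)s(l)+O(\eta_l)$ at request $l$. If $n$ requests have arrived by time $\tau$, then
$$\int_0^\tau M(u)\,du=\sum_{l\le n}w(l)s(l)+o(n)-\Psi(\tau).$$
Only requests from the last $L$ time units contribute to $\Psi(\tau)$. By the strong law, there are $o(n)$ of them. ∎

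### A.3 Dynamic Analysis

For $(p,q)\in[0,1]^2$, define the mean drifts
$$F(p,q)=\hat W\big(h^*-H(\Theta(p,q))\big),\qquad G(p,q)=W\big(s^*-S(\Theta(p,q))\big).$$
Both are continuous and nonincreasing in each variable, and $G$ is $\Lambda$-Lipschitz in $q$ for some $\Lambda>0$. Write $\eta[m,n)=\sum_{m\le l<n}\eta_l$, and likewise $\gamma[m,n)$.

**Lemma 4** (barriers). *There is $C$ such that the following holds for all $m\le n$ and all $(p,q)$, with $F=F(p,q)$ and $G=G(p,q)$.*

*(X) If $y_l\ge q$ for $m\le l<n$, then*
$$x_n\le\max\{x_m+F\eta[m,n),\ p+F^+\eta[m,n)\}+C\eta_0m^{\nu-\alpha}.$$

*(Y) If $x_l\ge p$ for $m\le l<n$, then*
$$y_n\le\max\{y_m+G\gamma[m,n),\ q+G^+\gamma[m,n)\}+C\eta_0m^{\nu-1}.$$

*The mirror statements (X′) and (Y′) also hold. They are obtained by replacing $x,y,p,q,F,G$ with $1-x,1-y,1-p,1-q,-F,-G$. In particular, if $F\ge0$ and $y_l\le q$ for $m\le l<n$, then*
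$$x_n\ge\min\{x_m+F\eta[m,n),\ p\}-C\eta_0m^{\nu-\alpha}.\tag{9}$$

*Proof.* We prove (X); the other three statements have the same proof. We may assume $x_n>p$. Let $k\ge m$ be least such that $x_l>p$ for all $k\le l\le n$. Then either $k=m$ or $x_k\le p+O(\eta_m)$.

For $k\le l<n$, the projection at $0$ is inactive and $(a_l,b_l)\ge\Theta(p,q)$. By Lemmas 2 and 3,
$$D_j:=\sum_{k\le l\le j}\big[\hat w(l)(h^*-Y(l))-F\big]\le Cj^\nu\qquad(k\le j<n).$$
If $k<n$, summation by parts gives
$$x_n-x_k-F\eta[k,n)\le\eta_{n-1}D_{n-1}+\sum_{j=k}^{n-2}(\eta_j-\eta_{j+1})D_j\le C'\eta_0m^{\nu-\alpha},$$
since $0\le\eta_j-\eta_{j+1}\le\eta_0j^{-\alpha-1}$ and $\nu<\alpha$. If $k=n$, the left side is zero. The two possibilities for $x_k$ give the two terms of the maximum. ∎

**Proof of Theorem 1.** Steps 1–3 show that $x_l$ converges. Suppose that it does not, and let $I$ be the nonempty open interval $(\liminf x_l,\limsup x_l)$.

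**Step 1: Entering a quadrant.** Let $p\in I$. For some $\delta>0$, there are arbitrarily late intervals $[m,n]$ on which $x_l>p$, with $x_{m-1}\le p$ and $x_n\ge p+\delta$. If $F(p,q)\le0$ and $y_l\ge q$ throughout such an interval, (X) gives $x_n\le p+o(1)$, which is impossible for large $m$. Hence
$$F(p,q)\le0\ \Longrightarrow\ x_l>p\text{ and }y_l<q\text{ for infinitely many }l.\tag{10}$$
Since $y_l<0$ never holds, $F(p,0)>0$. The mirror argument gives $F(p,1)<0$.

For d-TTL this is already a contradiction, because $F$ does not depend on $q$. For f-TTL, choose for each $p\in I$ a point $\varphi(p)\in(0,1)$ with $F(p,\varphi(p))=0$.

**Step 2: $G$ vanishes on the graph of $\varphi$.** Let $p\in I$ and $q=\varphi(p)$, and suppose $G(p,q)<0$. Choose $\delta\in(0,q)$ with $p-2\delta\in I$ and $G(p-2\delta,q-\delta)<0$. By (10), there are arbitrarily large $m$ with $x_m>p$ and $y_m<q$. Let $k$ and $n$ be the first later times at which $x$ is below $p-\delta$ and $p-2\delta$, respectively.

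The steps of $x$ after time $m$ are $O(m^{-\alpha})$. So $k-m\ge cm^\alpha$, and $\gamma[m,k)\ge c'm^{\alpha-1}$. For $k\le l\le n$ and large $m$, (Y) at $(p-2\delta,q-\delta)$ gives
$$y_l\le\max\{q-c''m^{\alpha-1},\ q-\delta\}+O(m^{\nu-1})\le q.$$
Then (9) at $(p,q)$, applied on $[k,n)$, gives $x_n\ge p-\delta-o(1)$. This contradicts the choice of $n$. The case $G(p,q)>0$ is the mirror image.

**Step 3: Trapping along the graph.** For $p\in I$, the inequality $F(p,1)<0$ says that $H(Lp,Lp)>h^*$. For $p<p'$ in $I$, Step 2 and (7) therefore give
$$G(p',\varphi(p'))-G(p',\varphi(p))=G(p,\varphi(p))-G(p',\varphi(p))\ge\kappa WLh^*(p'-p).$$
Since $G(p',\cdot)$ is nonincreasing and $\Lambda$-Lipschitz, $\varphi(p)-\varphi(p')\ge\kappa WLh^*(p'-p)/\Lambda$. So $\varphi$ is decreasing. By Lebesgue's theorem, it has a finite derivative $-\sigma<0$ at some $\bar p\in I$.

Choose $r>1$ with $\Lambda\eta_0(r-1)<1/4$, and let $\rho=r^{\nu-\alpha}<1$. For small $d>0$ and $k\ge0$, put
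$$p_k=\bar p+d\rho^k\in I,\qquad q_k=\varphi(p_k),\qquad\Delta_k=q_{k+1}-q_k.$$
As $d\to0$, we have $\Delta_k=(\sigma+o(1))\,d(1-\rho)\rho^k$, uniformly in $k$. Fix $d$ so small that $\Delta_{k+1}\le\Delta_k$ and $\Delta_k\ge c\rho^k$ for all $k$.

By (10), there are arbitrarily large $m$ with $x_m>p_0$ and $y_m<q_0$. Put $n_k=\lceil mr^k\rceil$. On intervals starting at $n_k$, the errors in Lemma 4 are at most $e_k=C\eta_0m^{\nu-\alpha}\rho^k$. Also $\gamma[n_k,n_{k+1})\le\eta_0(r-1+1/m)$. We can thus fix $m$ so large that, for all $k$,
$$e_k\le p_{k+1}-p_{k+2},\qquad e_k\le\Delta_k/2,\qquad\Lambda\gamma[n_k,n_{k+1})\le1/4.$$

We claim that
$$x_n\ge p_{k+2}\quad\text{and}\quad y_n\le q_{k+1}\qquad(n_k\le n\le n_{k+1}).\tag{11}$$
We use induction on $k$, and on $n$ within each block. At the start of block $k$ we have $x_{n_k}\ge p_{k+1}$ and $y_{n_k}\le q_k$, by the previous block or by the choice of $m$. Suppose (11) holds on $[n_k,n)$. Then (9) at $(p_{k+1},q_{k+1})$ gives
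$$x_n\ge p_{k+1}-e_k\ge p_{k+2}.$$
By Step 2, $G(p_{k+2},q_k)\le\Lambda(q_{k+2}-q_k)\le2\Lambda\Delta_k$. So (Y) at $(p_{k+2},q_k)$ gives
$$y_n\le q_k+\Delta_k/2+e_k\le q_{k+1}.$$
This proves (11). Hence $x_n>\bar p$ for all $n\ge m$, contradicting $\bar p\in I$.

**Step 4: The limit.** We now know that $x_l$ tends to some $x^*$. Let $y_-\le y_+$ be the lower and upper limits of $y_l$.

If $G(x^*,q)<0$, then $G(p,q)<0$ for $p=(x^*-\delta)^+$ and small $\delta>0$, and eventually $x_l\ge p$. Letting $n\to\infty$ and then $m\to\infty$ in (Y) gives the first implication below. The second is its mirror image:
$$G(x^*,q)<0\Rightarrow y_+\le q,\qquad G(x^*,q)>0\Rightarrow y_-\ge q.\tag{12}$$
So $G(x^*,\cdot)$ vanishes on $(y_-,y_+)$. By (7), $\Theta(x^*,\cdot)$ is constant on $[y_-,y_+]$. The TTL pair therefore converges to $(\theta^*,\theta^{s*})=\Theta(x^*,y_\pm)$. By Corollary 1, the two averages converge to $\hat h=H(\theta^*,\theta^{s*})$ and $\hat s=S(\theta^*,\theta^{s*})$.

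Suppose $\hat h>h^*$. Then $F<0$ at $((x^*-\delta)^+,(y_--\delta)^+)$ for small $\delta>0$. Taking the same limits in (X) gives $x^*\le(x^*-\delta)^+$. So $x^*=0$ and $\hat h=H(0,0)=0$, a contradiction.

Suppose $\hat h<h^*$. The mirror argument gives $x^*=1$ and $\hat h=H(L,L)$. But feasibility, Corollary 1 and monotonicity give $H(L,L)\ge h^*$, again a contradiction. Hence $\hat h=h^*$.

Finally, suppose $\hat s>s^*$, so that $G(x^*,y_+)<0$. If $y_+>0$, then (12) fails for $q$ slightly below $y_+$. So $y_l\to0$. Symmetrically, $\hat s<s^*$ forces $y_l\to1$. Substituting in (3) gives alternatives 2 and 3. ∎

## Appendix B. The Shallow TTL Need Not Vanish

**Proof of Proposition 1.** Take one type, one recurring object and unit sizes. Let $Z(l)$ be i.i.d. uniform on its two states, and let each rare request be for a new object. An inter-arrival time is exponential with mean $0.1$ with probability $0.6$, and exponential with mean $1000$ otherwise. It is below $1$ with probability greater than $1/2$, and below $100$ with probability at most $2/3$. The gap distribution thus satisfies
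$$\tfrac14<\Phi(1)\le\Phi(100)\le\sum_{j\ge1}2^{-j}(2/3)^j=\tfrac12.$$

Set $L=100$, $\epsilon=1/4$ and $(h^*,s^*)=(H(1,1),S(1,1))$. This target is typical and is attained by the fixed TTLs $(1,1)$, which lie below $(1-2\epsilon)L$. From (6), for all $a\le L$,
$$H(a,0)=\tfrac12\Phi(a)^2\le\tfrac18<h^*,\qquad S(25,0)\ge\tfrac{25}{2}\Phi(25)(1-\Phi(25))>1\ge s^*.$$
The first inequality and Theorem 1 give $\theta^{s*}>0$ a.s. By the second, it suffices to show that $x^*\ge1/4$ with positive probability.

We have $G(1/4,0)<0$, and by continuity $F(1/2,q)>0$ for some $q>0$. Fix a request sequence as in Appendix A. The proofs of Lemmas 3 and 4 give one constant $C$ for all $\eta_0\le1$. Let $m$ be least with $F(1/2,q)\,\eta[1,m)\ge1/2$. As $\eta_0\to0$,
$$\max_{l\le m}y_l=O(\gamma[1,m))=O\big(\eta_0\log(1/\eta_0)\big)\to0.$$

For small $\eta_0$, induction on $n\ge m$ now gives
$$x_n\ge\tfrac12-C\eta_0\ge\tfrac14,\qquad y_n\le y_m+C\eta_0\le q.$$
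The first bound is (9) at $(1/2,q)$ on $[1,n)$. The second is (Y) at $(1/4,0)$ on $[m,n)$.

Almost every request sequence therefore has $x^*\ge1/4$ for all sufficiently small $\eta_0$. So the probability of this event tends to $1$ as $\eta_0\to0$. ∎

## Appendix C. A Weaker Rarity Condition

The *$R$-rarity condition* [1, Definition 1] asks only that $B(m+N_m)-B(m)=o(N_m)$ a.s. whenever $N_m/\sqrt m\to\infty$. For f-TTL we now assume the strict monotonicity on which the proof in [1] also relies.

**Proposition 2.** *In Theorem 1, replace (1) by the $R$-rarity condition. The d-TTL statement remains true. For f-TTL, suppose also that $H(a,b)$ is strictly increasing in $a$. Then a.s., for each type, either the conclusions of Theorem 1 hold, or the averages converge to $(h^*,s^*)$ and $(H,S)=(h^*,s^*)$ at every limit point of the TTL pair.*

*Proof.* Cover $[m,n)$ by consecutive windows, the one starting at $l$ having length $\lceil l^\nu\rceil$. This shows that Lemma 3 holds with an extra error $\delta_m(n-m)$, where $\delta_m\downarrow0$. Lemma 4 then holds with the drifts perturbed by $\delta_m$. Corollary 1 survives, as does Step 4, which uses only strict signs. Statement (X) needs no perturbation, because bursts only add hits.

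For d-TTL and $p\in I$, Step 1 still gives $F(p,0)>0$, so $F(p,1)>0$. Then (X′) gives $\liminf x_l\ge p$, a contradiction. So $x_l$ converges and Step 4 applies.

For f-TTL, we have $F(0,q)>0\ge F(1,q)$. So $F(\cdot,q)$ has a unique zero $\xi(q)$, which is continuous in $q$. Let $m=n-\lfloor n^{(1+\alpha)/2}\rfloor$. On $[m,n]$, the parameter $y$ moves by $o(1)$, while $\eta[m,n)\to\infty$. Hence (X) and (X′) exclude limit points of $(x_n,y_n)$ at which $F\ne0$. That is, $x_n-\xi(y_n)\to0$.

If $y_n$ converges, so does $x_n$, and Step 4 applies. Otherwise, take $q\in(y_-,y_+)$. If $G(\xi(q),q)\ne0$, then (Y) or (Y′) forbids late crossings of a small neighborhood of $q$ in one direction, which is impossible. So $F=G=0$ at every limit point.

Now cut the indices into consecutive windows, the one starting at $l$ having length $\lceil l^{(\alpha+\nu)/2}\rceil$. On each window the TTLs move by $o(1)$, and the error in Lemma 3 is negligible relative to the length. Summing over windows and arguing as in Corollary 1 shows that the averages tend to $(h^*,s^*)$. ∎
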